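# Transelliptical Graphical Models: A Short Proof of the Rates of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Liu, Han and Zhang (2012), on parameter estimation and graph recovery for transelliptical distributions with a sparse latent concentration matrix. Rotation invariance replaces the distribution theory of the elliptical family, and one scalar inequality replaces the truncation analysis of the CLIME estimator. The constants are explicit, and no moment condition is needed. The estimation bound holds in the matrix $\ell_1$ norm, hence for every eigenvalue of the error, and it holds in operator norm after the usual CLIME symmetrization. A separate example shows that the operator norm bound is false without symmetrization.

## 1 Introduction

We study the estimation of a high dimensional undirected graph from $n$ independent copies of a random vector $X=(X_1,\dots,X_d)^T$. In the transelliptical model of [11], unknown increasing transformations of the coordinates make $X$ elliptical, with generalized correlation matrix $\Sigma$. The graph is the nonzero pattern of $\Theta:=\Sigma^{-1}$.

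For data satisfying moment conditions, [2] estimate a sparse precision matrix by a linear program named CLIME. For the nonparanormal family, [10, 14] apply the same program to a rank correlation matrix. The main theorem of [11] (their Theorem 5.1) covers the transelliptical family, using Kendall's tau. Suppose each column $\theta$ of $\Theta$ satisfies $\sum_j|\theta_j|\le M$ and $\sum_j|\theta_j|^q\le s$, where $0\le q<1$. With suitable tuning, the estimation error is then at most of order $M^{2-2q}s\,((\log d)/n)^{(1-q)/2}$ with high probability. If the nonzero entries are large enough, thresholding also recovers the graph.

The proof in [11] imports three results: the sine formula for Kendall's tau [6], a tail bound for U-statistics [7], and the analysis of CLIME [2]. In this paper we prove the theorem without invoking any of them. The whole argument consists of Lemma 3.1 and the proof of Theorem 4.1. Section 5 is not part of that argument; it shows that the choice of norms in the theorem cannot be avoided. Section 6 identifies which steps are simplified and which are inherited.

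## 2 Background on Transelliptical Graphical Models

Throughout, $n,d\ge2$. Let $\Sigma\in\mathbb R^{d\times d}$ be positive definite with unit diagonal, and write $\Sigma=AA^T$ with $A\in\mathbb R^{d\times d}$.

**Definition 2.1** (transelliptical distribution [6, 11]). Let $X$ have continuous marginals. We write $X\sim TE_d(\Sigma,\xi;f_1,\dots,f_d)$ if $f_1,\dots,f_d$ are nondecreasing and
$$
f(X):=(f_1(X_1),\dots,f_d(X_d))^T\overset{d}{=}\xi AU, \tag{1}
$$
where $U$ is uniform on the unit sphere of $\mathbb R^d$, and $\xi$ is almost surely positive and independent of $U$. The graph $G$ joins $j\ne k$ exactly when $\Theta_{jk}\neq0$.

**Remark 2.1.** [11] call the $f_j$ monotone. Replacing $f_j$ by $-f_j$ negates row $j$ and column $j$ of $\Sigma$ and $\Theta$ without changing $X$, $G$, $s$ or $M$. An orientation must therefore be fixed for $\Theta$ to be identifiable, and taking every $f_j$ nondecreasing loses nothing.

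For a square matrix $Q$, we write $\|Q\|_{\max}:=\max_{j,k}|Q_{jk}|$ and $\|Q\|_{L_1}:=\max_k\sum_j|Q_{jk}|$. We denote by $\rho(Q)$ the largest modulus of an eigenvalue and by $\|Q\|_{\rm op}$ the largest singular value. These two agree when $Q$ is symmetric. Applying $\|Qv\|_1\le\|Q\|_{L_1}\|v\|_1$ to an eigenvector gives
$$
\rho(Q)\le\|Q\|_{L_1}. \tag{2}
$$

## 3 Rank-based Regularization Estimator

### 3.1 Kendall's tau as an Estimate of an Angle

Let $x^1,\dots,x^n$ be independent copies of $X\sim TE_d(\Sigma,\xi;f_1,\dots,f_d)$. Set $\hat S_{jj}:=1$ and, for $j\ne k$,
$$
\hat\tau_{jk}:=\binom n2^{-1}\sum_{i<i'}\operatorname{sign}\big[(x^i_j-x^{i'}_j)(x^i_k-x^{i'}_k)\big],\qquad
\hat S_{jk}:=\sin\Big(\frac\pi2\hat\tau_{jk}\Big).
$$

**Lemma 3.1.** For every $C>0$, with probability at least $1-d^{\,2-C^2/16}$,
$$
\|\hat S-\Sigma\|_{\max}\le C\sqrt{(\log d)/n}.
$$

*Proof.* Fix $j\neq k$. The rows $a_j,a_k$ of $A$ are unit vectors. Denote the angle between them by $\pi p$, so that $0<p<1$ and $\Sigma_{jk}=\cos(\pi p)$. Call a pair of observations *discordant* if coordinates $j$ and $k$ order it in opposite ways.

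We first show that a pair is discordant with probability $p$. The vectors $y^i:=A^{-1}f(x^i)$ are independent copies of $\xi U$. Conditioning on $\xi$ shows that $f_j(x^i_j)=\langle a_j,y^i\rangle$ has no atoms. Hence, almost surely,
$$
\operatorname{sign}(x^1_j-x^2_j)=\operatorname{sign}\langle a_j,y^1-y^2\rangle\ne0,
$$
and likewise for $k$. Rotating both $y^1$ and $y^2$ preserves their joint law. So the projection of $y^1-y^2$ on the plane spanned by $a_j,a_k$ has a uniform direction. The two signs differ on two opposite sectors of angle $\pi p$, which have total probability $p$.

Let $\hat p$ be the fraction of discordant pairs. Then $\hat\tau_{jk}=1-2\hat p$, so
$$
|\hat S_{jk}-\Sigma_{jk}|=|\cos(\pi\hat p)-\cos(\pi p)|\le\pi|\hat p-p|.
$$

Following Hoeffding [7], choose $m:=\lfloor n/2\rfloor\ge n/3$ disjoint pairs uniformly at random, independently of the data. Let $K$ count the discordant ones. Given the pairs, $K$ is Binomial$(m,p)$. Given the data, $K$ has mean $m\hat p$. By Jensen's inequality, for all real $u$,
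$$
\mathbb E e^{um(\hat p-p)}\le\mathbb E e^{u(K-mp)}=e^{m\psi(u)},\qquad \psi(u):=\log(1-p+pe^u)-pu.
$$
Here $\psi(0)=\psi'(0)=0$ and $\psi''=r(1-r)\le1/4$, with $r=pe^u/(1-p+pe^u)$. Thus $\psi(u)\le u^2/8$, and Markov's inequality with $u=\pm4t$ gives $\mathbb P(|\hat p-p|>t)\le2e^{-2mt^2}$.

For $t=(C/\pi)\sqrt{(\log d)/n}$ this is at most $2d^{-C^2/16}$, since $3\pi^2/2<16$. Summing over the $\binom d2$ pairs $j<k$ finishes the proof. ∎

### 3.2 The Regularization Method

Given $\lambda>0$, the estimator of [11] is any minimizer
$$
\hat\Theta\in\operatorname*{arg\,min}_{Q\in\mathbb R^{d\times d}}\ \sum_{j,k}|Q_{jk}|\quad\text{subject to}\quad\|\hat SQ-I_d\|_{\max}\le\lambda. \tag{3}
$$
It need not be symmetric. The last step of CLIME [2] forms a symmetric matrix $\tilde\Theta$, where $\tilde\Theta_{jk}=\tilde\Theta_{kj}$ is whichever of $\hat\Theta_{jk},\hat\Theta_{kj}$ has smaller modulus (either one in a tie). We treat both matrices at once. Given $\gamma>0$ and $B\in\{\hat\Theta,\tilde\Theta\}$, the graph $\hat G$ joins $j\ne k$ when $|B_{jk}|\ge\gamma$.

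## 4 Asymptotic Properties

For $0\le q<1$, with the convention $0^0=0$, define
$$
\mathcal S_d(q,s,M):=\Big\{\Theta=\Theta^T:\ \|\Theta\|_{L_1}\le M,\ \ \max_k\sum_j|\Theta_{jk}|^q\le s\Big\}.
$$

**Theorem 4.1.** Let $X\sim TE_d(\Sigma,\xi;f_1,\dots,f_d)$ with $\Theta=\Sigma^{-1}\in\mathcal S_d(q,s,M)$ and $0\le q<1$. Take any $C_0\ge8$, and set $C_1:=2(2C_0)^{1-q}$ and $\lambda:=C_0M\sqrt{(\log d)/n}$. With probability at least $1-d^{\,2-C_0^2/16}\ge1-d^{-2}$, the program (3) is feasible and the following hold for every minimizer and both $B\in\{\hat\Theta,\tilde\Theta\}$.

*(Parameter estimation)*
$$
\rho(B-\Theta)\le\|B-\Theta\|_{L_1}\le C_1M^{2-2q}\,s\Big(\frac{\log d}{n}\Big)^{(1-q)/2}. \tag{4}
$$
In particular, $\|\tilde\Theta-\Theta\|_{\rm op}$ obeys the same bound.

*(Graph recovery)* If $\gamma=4M\lambda$ and every nonzero entry of $\Theta$ has modulus at least $2\gamma$, then $\hat G=G$.

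*Proof.* We work on the event $\|\hat S-\Sigma\|_{\max}\le\lambda/M$ given by Lemma 3.1. Since $\hat S\Theta-I_d=(\hat S-\Sigma)\Theta$, the matrix $\Theta$ is feasible for (3). Replacing one column of $\hat\Theta$ by that of $\Theta$ preserves feasibility, so minimality gives
$$
\sum_j|\hat\Theta_{jk}|\le\sum_j|\Theta_{jk}|\le M\quad\text{for every }k. \tag{5}
$$
Next, since $\hat S$ and $\Theta$ are symmetric,
$$
\hat\Theta-\Theta=\Theta(\hat S\hat\Theta-I_d)-(\hat S\Theta-I_d)^T\hat\Theta .
$$
Each entry of either product pairs a vector of $\ell_1$ norm at most $M$ with a vector of $\ell_\infty$ norm at most $\lambda$. Therefore
$$
\|\hat\Theta-\Theta\|_{\max}\le\delta:=2M\lambda. \tag{6}
$$
The matrix $\tilde\Theta$ inherits (5) because $|\tilde\Theta_{jk}|\le|\hat\Theta_{jk}|$, and it inherits (6) because $\Theta$ is symmetric.

For all real $a,b$,
$$
|b-a|\le|b|-|a|+2\min\{|a|,|b-a|\}. \tag{7}
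$$
Indeed, for either value of the minimum this is a triangle inequality. Take $a=\Theta_{jk}$ and $b=B_{jk}$, and sum over $j$. The terms $|b|-|a|$ have a nonpositive sum by (5), so (6) yields
$$
\sum_j|B_{jk}-\Theta_{jk}|\le2\sum_j\min\{|\Theta_{jk}|,\delta\}\le2\delta^{1-q}\sum_j|\Theta_{jk}|^q\le2s\delta^{1-q}.
$$
Together with (2), this is (4).

Finally, $\gamma=2\delta$. By (6), $|B_{jk}|\le\delta<\gamma$ if $\Theta_{jk}=0$, and $|B_{jk}|\ge2\gamma-\delta>\gamma$ otherwise. Hence $\hat G=G$. ∎

**Remark 4.1.** Taking $C_0=8$, so that $C_1\le32$, gives Theorem 5.1 of [11]. The $o(1)$ term in its graph recovery statement is at most $d^{-2}$. We have corrected two misprints: display (13) of [11] has $\hat G\ne G$ for $\hat G=G$, and the thresholding rule there omits the absolute value. The standing assumption $\mathbb E\xi^2<\infty$ of [11] is not used.

## 5 The Role of Symmetrization

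[11] define the spectral norm for symmetric matrices, as the largest eigenvalue, and do not mention the symmetrization step of [2]. Theorem 4.1 bounds the eigenvalues of the error with or without this step. One may ask whether the largest singular value of the unsymmetrized error obeys the same bound. The next result shows that it does not, whatever the constants.

**Proposition 5.1.** Fix $0\le q<1$ and $C_0>0$. There is a sequence of Gaussian models with $d\to\infty$, $n=\lceil\sqrt d\,\rceil$ and $\Theta\in\mathcal S_d(q,s,M)$, where $s=M=O(\log^5d)$, with the following property. For $\lambda=C_0M\sqrt{(\log d)/n}$, with probability at least $1-d^{-2}$, the program (3) is feasible and every minimizer satisfies $\|\hat\Theta-\Theta\|_{\rm op}\ge d^{1/4}$. Along this sequence, the right side of (4) tends to zero.

*Proof.* We arrange for many columns of $\hat\Theta$ to have an error in the same row.

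*The model.* Take the complete binary tree with root $o$ and $2^L$ leaves, for large $L$. Place independent standard normal variables $\eta_w$ on its vertices. Let $F_w$ be their sum along the path from $o$ to $w$, endpoints included. For $w\ne o$, let $H_w$ be further independent centered normal variables with variance $1-\operatorname{Var}(F_w)/(4L^2)\in[1/2,1]$. Define $d=2^{L+2}-3$ coordinates of unit variance by
$$
X_o:=F_o,\qquad X_{w\pm}:=H_w\pm F_w/(2L)\quad(w\ne o).
$$
For $w\neq o$ we have $F_w=L(X_{w+}-X_{w-})$ and $H_w=(X_{w+}+X_{w-})/2$.

The $\eta_w$ and the standardized $H_w$ form a vector $WX\sim N_d(0,I_d)$. Each row and column of $W$ has at most four nonzero entries, all of modulus at most $L$. So $\Theta=W^TW$ has at most 16 nonzero entries per column, and $\|\Theta\|_{L_1}\le16L^2$. We may thus take $s=M=L^5$. Also, $\Theta_{o,v+}=0$ for every leaf $v$.

We work on the event of Lemma 3.1 with $C=8$. There,
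$$
\|(\hat S-\Sigma)b\|_\infty\le\epsilon:=128\lambda/(C_0L^3)\quad\text{whenever }\|b\|_1\le16L^2. \tag{8}
$$
For large $L$ we have $\epsilon<\lambda<1/8$, so $\Theta$ is feasible. Fix a leaf $v$ with parent $u$, and note that $\operatorname{Var}(F_u)=L$. Let $e$ be the coordinate vector of index $v+$, let $\beta:=\hat\Theta e$, and put $N(x):=4L^2-(16L^2+4L)x$.

*An upper bound on $\|\beta\|_1$.* Let $\mu:=\lambda-\epsilon$ and $h:=2L\mu/(L-1)$. Define $b$ by
$$
b^TX=L(1-4\mu)(F_v-F_u)+h(F_u-F_o)+H_v/(2\operatorname{Var}H_v).
$$
The covariance of $b^TX$ with $F_w$ is $0$ for $w=o$, is $L(1-2\mu)$ for $w=v$, and lies in $[0,2L\mu]$ otherwise. Its covariance with $H_v$ is $1/2$. Hence $\|\Sigma b-e\|_\infty\le\mu$. Adding the moduli of the coefficients at $v\pm$, $u\pm$ and $o$ gives
$$
\|b\|_1=2L^2(1-4\mu)+2L\big(L(1-4\mu)-h\big)+h=N(\mu)-h.
$$
By (8), $b$ is feasible for this column. So $\|\beta\|_1\le N(\mu)-h\le N(\mu)-2\mu$.

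*A lower bound on $|\beta_o|$.* By (8) again, $\|\Sigma\beta-e\|_\infty\le\nu:=\lambda+\epsilon$. Thus $\operatorname{Cov}(F_v,\beta^TX)\ge L(1-2\nu)$ and $\operatorname{Cov}(F_u,\beta^TX)\le2L\nu$. The variable $R:=4L(F_v-F_u)-2F_u$ has covariance $-2$ with $X_o$, and covariance in $[-1,1]$ with every other coordinate. Consequently,
$$
N(\nu)\le\operatorname{Cov}(R,\beta^TX)\le\|\beta\|_1+|\beta_o|\le N(\mu)-2\mu+|\beta_o|.
$$
This gives $|\beta_o|\ge2\lambda-(32L^2+8L+2)\epsilon\ge\lambda$ for large $L$.

The leaf $v$ was arbitrary, so row $o$ of $\hat\Theta-\Theta$ has at least $2^L$ entries of modulus at least $\lambda$. Therefore $\|\hat\Theta-\Theta\|_{\rm op}\ge2^{L/2}\lambda\ge d^{1/4}$ for large $L$. ∎

## 6 Discussion and Comparison with Related Work

The rates in Theorem 4.1 are due to [11], building on [2]. We keep their plan of first bounding $\|\hat S-\Sigma\|_{\max}$ and then arguing deterministically. Two steps are known arguments, reproduced in full: the pairing in Lemma 3.1 is Hoeffding's [7], and (5)–(6) follow [2] in the sharper form of Xue and Zou [14]. The simplification lies in the two remaining steps.

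*The sine formula.* For elliptical distributions the formula is due to [4, 9]; see also [8], and [6] for the transelliptical case. The usual derivation uses characteristic functions to show that a difference of independent copies is again elliptical, and then returns to a stochastic representation of a bivariate marginal. Lemma 3.1 needs neither step, because it only uses that $y^1-y^2$ is rotation invariant. The sector computation that remains is classical. It goes back to Sheppard [12] in the Gaussian case, and is the random hyperplane lemma of Goemans and Williamson [5].

*From entrywise error to column error.* [2] introduce a thresholded copy of the estimator, split the error into two vectors, and estimate the resulting truncated sums. This leads to the bound $2(1+2^{1-q}+3^{1-q})\,s\,(4M\lambda)^{1-q}$ in their Theorem 6. For a related estimator, [13] split the true coordinates into large and small ones, and bound the number of the former and the mass of the latter. Summing (7) requires no auxiliary estimator or index set. It gives $2s(2M\lambda)^{1-q}$ in one line, for all $0\le q<1$ and for both $\hat\Theta$ and $\tilde\Theta$. We claim no novelty for (7) as an inequality. It is a coordinatewise form of the cone argument for the Dantzig selector [3, 1], and a similar device proves Scheffé's lemma.

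The symmetrization rule comes from [2]. We are not aware of an earlier example showing that the operator norm rate fails without it.
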